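\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{A sharp speed limit for leader-following synchronization of identical
reaction--diffusion agents under static linear boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast identical agents $u_t=\alpha u_{xx}-\lambda u$ on $(0,1)$, with a Dirichlet input at one end and a Robin input at the other, can be synchronized to a reference by a static protocol, that is, by constant linear feedback of their boundary outputs. For $N$ agents, no graph and no gains make the tracking error decay at the exponential rate $\lambda+\alpha\pi^2\bigl(5-\frac1{200N^2}\bigr)$. Conversely, if the graph and the real gains are unrestricted, every positive rate below $\lambda+5\alpha\pi^2$ is achieved for all sufficiently large $N$. This requires only one boundary value from each agent, and the tracking error system is then input-to-state stable in the max-norm. The optimal rate therefore tends to $\lambda+5\alpha\pi^2$ as $N\to\infty$, and large networks can be made strictly faster than a single agent. The upper bound follows from a product formula for the characteristic function. The converse is an existence result: we find a real algebraic curve that avoids a certain analytic disc in the projective plane, and obtain the gains from a determinantal representation of that curve.
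\end{abstract}

\section{Introduction}

Synchronization of multi-agent systems (MASs) governed by parabolic partial differential equations (PDEs) has been studied with in-domain coupling \cite{Demetriou}, boundary interaction \cite{Pilloni}, and cooperative regulators \cite{Deutscher}. Bi, Zheng, Zhu and Zhang \cite{BZZZ} consider reaction--diffusion agents with two boundary inputs and two boundary outputs. They cancel a Dirichlet disturbance by feedforward from an observer, and couple the Robin inputs through constant gains on a directed cycle. They prove input-to-state stability (ISS) in the max-norm with every decay rate $\sigma<\lambda$, where $\lambda$ is the damping coefficient of the agents. Uncoupled agents already decay at these rates. This suggests the question of the present paper: \emph{how much speed can static coupling add, if the gains, the graph and the number of agents are all free?}

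Dynamic output feedback can assign any decay rate to such an equation \cite{SK}, so the question is specific to static laws. For a single equation, static feedback from one end to the other is the thermostat model of \cite{GM}. For networks coupled through one matrix, Xia and Scardovi \cite{XS} reduce stability to that of a single agent with a complex gain. That reduction is not available when two channels use matrices that cannot be triangularized together.

In spectral terms, a static protocol defines a Laplacian on $N$ unit intervals with non-self-adjoint vertex conditions, a class studied in \cite{HKS}. Spectral enclosures and strong-coupling asymptotics are known for complex vertex couplings \cite{BLLR,KL}, and sharp upper bounds on the spectral gap are known for standard conditions \cite{KKMM}. Under self-adjoint conditions, the lowest eigenvalue is at most $\pi^2$ by the min--max principle. We know of no earlier counterpart that holds for all boundary conditions and all $N$.

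There are two difficulties.
\begin{itemize}
\item An upper bound must cover arbitrarily many unbounded gains, with no variational principle or maximum principle available.
\item A fast protocol must keep an entire half-plane free of eigenvalues. Each added agent supplies finitely many gains but infinitely many eigenvalues, so placing the first few eigenvalues is not enough.
\end{itemize}
For the agents of \cite{BZZZ}, with diffusivity $\alpha$, we prove the following.
\begin{enumerate}
\item[(i)] Every decay rate of the tracking error under a static linear protocol is less than $\lambda+\alpha\pi^2\bigl(5-\frac1{200N^2}\bigr)$.
\item[(ii)] The constant $5$ is sharp. With unrestricted graph and real gains, every positive rate below $\lambda+5\alpha\pi^2$ is achieved, with ISS in the max-norm, for all large $N$. Only the outputs exchanged in \cite{BZZZ} are used. The proof gives neither explicit gains nor a bound on $N$.
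\item[(iii)] A protocol based on those outputs stays below $\lambda+\frac52\alpha\pi^2$ if it acts only on the Robin inputs, or if its graph is acyclic.
\end{enumerate}
The proof of (ii) uses a method from the theory of rational convexity, in which a high power of a locally defined function is cut off and corrected by solving a $\db$-equation; see Duval and Sibony \cite{DS} and Guedj \cite{Guedj}. The additional difficulty here is that infinitely many branches of the relevant curve pass through the same two points. The passage from curves to matrices is classical, and we use the version of Beauville \cite{Beauville}.

Section~\ref{sec:setting} describes the agents and the results that we quote. Section~\ref{sec:main} defines the protocols and states the theorems. Section~\ref{sec:wp} treats well-posedness, and Section~\ref{sec:stab} contains the remaining proofs. Section~\ref{sec:num} evaluates the bounds in an example, and Section~\ref{sec:concl} concludes.

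\emph{Notation:} On $\R^N$ and $\C^N$, $|\cdot|$ is the maximum norm, and matrices carry the induced norm. We write $\|\cdot\|$ for the max-norm on $C([0,1])^N$, $I$ for the identity matrix, and $\mathbf 1=(1,\dots,1)^\top$. The complex projective plane is $\PP^2$, and ``psh'' means plurisubharmonic. The letter $M$ denotes positive constants that may change from line to line.

\section{Problem Setting and Preliminaries}\label{sec:setting}

Collect the states of $N\ge1$ agents in $u(x,t)\in\R^N$. As in \cite{BZZZ},
\begin{equation}\label{plant}
\begin{aligned}
u_t&=\alpha u_{xx}-\lambda u+f, && 0<x<1,\ t>0,\\
u(0,t)&=q(t)+U_0(t), && u_x(1,t)=-lu(1,t)+U_1(t),\\
y(t)&=u_x(0,t), && z(t)=u(1,t).
\end{aligned}
\end{equation}
Here $\alpha,l>0$, the functions $f$ and $q$ are disturbances, $U_0,U_1$ are inputs, and $y,z$ are outputs. We allow any $\lambda\in\R$. The scalar reference $u^{\rm ref}$ solves the same PDE with $f=0$, under the conditions $u^{\rm ref}(0,t)=r(t)$ and $u_x^{\rm ref}(1,t)=-lu^{\rm ref}(1,t)$. Its outputs are $y^{\rm ref}$ and $z^{\rm ref}$. The tracking error is $\tilde u=u-u^{\rm ref}\mathbf 1$. The synchronization error between any two agents is at most $2\|\tilde u\|$.

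We use the entire functions
\[
C(w)=\cos(\pi\sqrt w),\qquad S(w)=\frac{\sin(\pi\sqrt w)}{\pi\sqrt w}=\prod_{k\ge1}\Bigl(1-\frac w{k^2}\Bigr),
\]
which have order $1/2$ and satisfy
\begin{equation}\label{CS}
1-C(w)^2=\pi^2wS(w)^2,\qquad C(k^2)=(-1)^k,\quad S(k^2)=0\quad(k=1,2,\dots).
\end{equation}
Besides standard facts on entire functions and analytic semigroups, we need three known results.

\begin{lemma}[{\cite[Part III, Problem 206.2]{PS}}]\label{lem:PS}
Let $p_j$ be polynomials of degree at most $d$, not all zero. Then $\sum_{|j|\le J}p_j(s)e^{js}$ has at most $Jh/\pi+(2J+1)(d+1)$ zeros, counted with multiplicity, in a closed horizontal strip of height $h$.
\end{lemma}

\begin{lemma}[{\cite[Chapter 2]{HL}}]\label{lem:dbar}
Let $\Omega'\subset\C^3$ be a bounded strictly pseudoconvex domain with smooth boundary. There is a constant $M'$ with the following property. If $p\in\{1,2\}$ and $\eta$ is a continuous $(0,p)$-form on $\overline{\Omega'}$ with $\db\eta=0$, then $\db v=\eta$ has a solution that is continuous on $\overline{\Omega'}$ and satisfies $\sup|v|\le M'\sup|\eta|$. Both equations are meant in the sense of distributions on $\Omega'$.
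\end{lemma}

\begin{lemma}[{\cite[(0.3) and Proposition 3.1]{Beauville}}]\label{lem:det}
Let a real ternary form $P$ of degree $N$ define a smooth plane curve of genus $g$. If the curve has a line bundle of degree $g-1$ that is defined over $\R$ and has no nonzero section, then $P(\xi)=\det(\xi_0M_0+\xi_1M_1+\xi_2M_2)$ for some $M_0,M_1,M_2\in\R^{N\times N}$.
\end{lemma}

\section{Controller Design and Main Results}\label{sec:main}

\subsection{Controller Design}

A \emph{static protocol} consists of constant matrices $K_0,K_1,L_0,L_1\in\R^{N\times N}$ and the control laws
\begin{equation}\label{law}
\begin{aligned}
U_0&=r\mathbf 1-\hat q+K_0(z-z^{\rm ref}\mathbf 1)+L_0(y-y^{\rm ref}\mathbf 1)+d_0,\\
U_1&=K_1(z-z^{\rm ref}\mathbf 1)+L_1(y-y^{\rm ref}\mathbf 1)+d_1.
\end{aligned}
\end{equation}
Here $\hat q(t)$ is an estimate of $q(t)$, and $d_0,d_1$ are implementation disturbances. The graph has an edge from $j$ to $i\ne j$ if one of the four matrices has a nonzero $(i,j)$ entry. We call the protocol \emph{flux-free} if $L_0=L_1=0$. The protocol of \cite{BZZZ} is flux-free, with $K_0=0$ and with $K_1$ the adjacency matrix of a directed cycle with weights $k_i\in(0,l)$.

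Put $B=K_1-lI$, and regard $d=q-\hat q+d_0$ as an external input. Then
\begin{equation}\label{err}
\begin{aligned}
\tilde u_t&=\alpha\tilde u_{xx}-\lambda\tilde u+f,\\
\tilde u(0,t)&=K_0\tilde u(1,t)+L_0\tilde u_x(0,t)+d(t),\\
\tilde u_x(1,t)&=B\tilde u(1,t)+L_1\tilde u_x(0,t)+d_1(t),
\end{aligned}
\end{equation}
with initial value $\tilde u_0$. The system is \emph{undisturbed} if $f,d,d_1$ vanish. A solution is \emph{regular} if it lies in
\[
C([0,\infty);C([0,1])^N)\cap C^1((0,\infty);C([0,1])^N)\cap C((0,\infty);C^2([0,1])^N).
\]

\begin{definition}
A static protocol \emph{achieves the rate} $\sigma\in\R$ if the undisturbed system \eqref{err} has a regular solution for every $\tilde u_0\in C_c^\infty(0,1)^N$, and there is $M$ such that all its regular solutions satisfy $\|\tilde u(\cdot,t)\|\le Me^{-\sigma t}\|\tilde u_0\|$ for $t\ge0$. Let $\sigma_N$ be the supremum of the rates achieved by static protocols for $N$ agents.
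\end{definition}

\subsection{Main Results}

The first result is the speed limit. Its spectral part covers all linear two-point boundary conditions.

\begin{theorem}\label{thm:upper}
Let $\mathsf A,\mathsf B\in\C^{2N\times2N}$, and consider, for $\varphi:[0,1]\to\C^N$, the problem
\begin{equation}\label{eig}
-\varphi''=\pi^2w\varphi,\qquad
\mathsf A\binom{\varphi(0)}{\varphi'(0)}+\mathsf B\binom{\varphi(1)}{\varphi'(1)}=0.
\end{equation}
If it has an eigenvalue $w$, then it has one with $\re w<5-\frac1{200N^2}$. Moreover, every rate achieved by a static protocol satisfies
\[
\sigma<\lambda+\alpha\pi^2\Bigl(5-\frac1{200N^2}\Bigr).
\]
\end{theorem}

The second result shows that large networks approach the limit.

\begin{theorem}\label{thm:lower}
For each $\sigma<\lambda+5\alpha\pi^2$ there is $N_0$ such that, for every $N\ge N_0$, some flux-free protocol achieves the rate $\sigma$. For this protocol there is $M$ such that
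\begin{equation}\label{ISS}
\|\tilde u(\cdot,t)\|\le Me^{-\sigma t}\|\tilde u_0\|
+M\max_{0\le s\le t}e^{-\sigma(t-s)}\bigl(\|f(\cdot,s)\|+|d(s)|+|d_1(s)|\bigr)
\end{equation}
for all $t\ge0$ and all continuous data with $\tilde u_0(0)=K_0\tilde u_0(1)+d(0)$. In particular, \eqref{err} is ISS in the max-norm if $\sigma>0$.
\end{theorem}

The two theorems immediately give the following.

\begin{corollary}
We have $\sigma_N<\lambda+5\alpha\pi^2$ for every $N$, and
\[
\lim_{N\to\infty}\sigma_N=\lambda+5\alpha\pi^2.
\]
A static protocol achieves a positive rate for some number of agents if and only if $\lambda>-5\alpha\pi^2$.
\end{corollary}

The third result identifies two features that a fast flux-free protocol must have.

\begin{theorem}\label{thm:struct}
Suppose that a flux-free protocol achieves the rate $\sigma$. If $K_0=0$, or if the graph has no directed cycle, then $\sigma<\lambda+\frac52\alpha\pi^2$. For the protocol of \cite{BZZZ}, $\sigma<\lambda+\alpha\pi^2$.
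\end{theorem}

\begin{remark}
The number $5$ is the midpoint of $1$ and $9$. By \eqref{CS}, the solutions of $-\varphi''=\pi^2\varphi$ and of $-\varphi''=9\pi^2\varphi$ have the same set of boundary data. No static boundary law can distinguish these two modes, however many agents it couples.
\end{remark}

\begin{remark}
If all four gain matrices annihilate $\mathbf 1$, the feedback uses only relative outputs. The differences $\tilde u^{(i)}-\tilde u^{(N)}$, $i<N$, then satisfy \eqref{err} for $N-1$ agents, with each gain matrix $K$ replaced by $(K_{ij}-K_{Nj})_{i,j<N}$. Every matrix arises in this way. Thus the same sharp limit governs the disagreement system under relative feedback.
\end{remark}

\begin{remark}
For the observer of \cite{BZZZ}, the residual $q-\hat q$ does not depend on the applied inputs, so the estimate proved there can be inserted in \eqref{ISS}. The residual decays at the observer's own rate, which the coupling does not change. All rates in this paper refer to system \eqref{err}.
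\end{remark}

\section{Well-Posedness Analysis}\label{sec:wp}

For continuous data that are compatible at $(x,t)=(0,0)$, the PDE in \eqref{err} with prescribed values at $x=0$ and prescribed flux at $x=1$ has a unique continuous weak solution. This solution obeys the comparison principle and depends continuously on the data in the max-norm. For a flux-free protocol, a \emph{solution} of \eqref{err} is a continuous function that solves this Dirichlet--Neumann problem with the boundary data given by \eqref{err}.

Let $\mathcal A\varphi=\alpha\varphi''-\lambda\varphi$ act in $C([0,1];\C^N)$. Its domain consists of the $C^2$ functions that satisfy the undisturbed boundary conditions of \eqref{err}. This operator is closed for every static protocol.

\begin{proposition}\label{prop:wp}
Let the protocol be flux-free.
\begin{enumerate}
\item[(i)] For continuous data with $\tilde u_0(0)=K_0\tilde u_0(1)+d(0)$, system \eqref{err} has a unique solution. On $[0,T]$ it is bounded by $M_T$ times the sum of the max-norms of the data on $[0,T]$, where $M_T$ is nondecreasing in $T$.
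\item[(ii)] The operator $\mathcal A$ is sectorial. Its spectrum consists of the numbers $-\lambda-\alpha\pi^2w$, where $w$ is a zero of
\begin{equation}\label{char}
\Delta_0(w)=\det\bigl(C(w)I-K_0-S(w)B\bigr).
\end{equation}
The undisturbed solutions are regular and equal $e^{t\mathcal A}\tilde u_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\re\nu$ large, let $\kappa=\sqrt{(\nu+\lambda)/\alpha}$ and
\[
\psi_0(x)=\frac{\cosh\kappa(1-x)}{\cosh\kappa},\qquad \psi_1(x)=\frac{\sinh\kappa x}{\kappa\cosh\kappa}.
\]
Since $|\arg\kappa|\le\pi/4$, there is $\nu_0>0$ such that these functions are uniformly bounded for $\re\nu\ge\nu_0$ and
\begin{equation}\label{contr}
|\psi_0(1)||K_0|+|\psi_1(1)||B|\le\tfrac12 .
\end{equation}

(i) Given $v\in C([0,T])^N$ with $v(0)=\tilde u_0(1)$, solve the Dirichlet--Neumann problem with data $K_0v+d$ and $Bv+d_1$, and take the trace at $x=1$. Compare the difference of two such solutions with a multiple of $e^{\nu_0t}(|K_0|\psi_0+|B|\psi_1)$, where $\nu=\nu_0$. By \eqref{contr}, the map from $v$ to the trace is a contraction for the norm $\max_te^{-\nu_0t}|v(t)|$. This gives existence, uniqueness and the bound.

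(ii) Let $\mathcal R(\nu)$ be the resolvent for the conditions $\varphi(0)=\varphi'(1)=0$. Its Green function gives $\|\mathcal R(\nu)\|\le M/|\nu|$ for $\re\nu\ge\nu_0$. The unique solution of $(\nu-\mathcal A)\varphi=g$ is
\[
\varphi=\mathcal R(\nu)g+\psi_0K_0v+\psi_1Bv,\qquad
v=\bigl(I-\psi_0(1)K_0-\psi_1(1)B\bigr)^{-1}(\mathcal R(\nu)g)(1).
\]
Hence the resolvent of $\mathcal A$ is compact and is $O(1/|\nu|)$ in this half-plane. Therefore $\mathcal A$ is sectorial, and $e^{t\mathcal A}$ is strongly continuous on the closure $\{\varphi:\varphi(0)=K_0\varphi(1)\}$ of its domain \cite[Chapter 2]{Lunardi}. Its orbits in this subspace are regular solutions, and they are the only undisturbed solutions by (i). Finally, a solution of $-\varphi''=\pi^2w\varphi$ with $\varphi(1)=v$ and $\varphi'(1)=Bv$ has $\varphi(0)=C(w)v-S(w)Bv$. This gives \eqref{char}.
\end{proof}

\section{Stability Analysis}\label{sec:stab}

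\subsection{Upper Bound for All Static Protocols}

If an entire function $\Delta$ has order less than one, has zeros $w_j$ listed with multiplicity, and satisfies $\Delta(1)\ne0$, then Hadamard's theorem gives the absolutely convergent product
\begin{equation}\label{had}
\frac{\Delta(w)}{\Delta(1)}=\prod_j\frac{w_j-w}{w_j-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The eigenvalues of \eqref{eig} are the zeros of
\[
\Delta(w)=\det\bigl(\mathsf A+\mathsf B\mathsf T(w)\bigr),\qquad
\mathsf T(w)=\begin{pmatrix}C(w)I&S(w)I\\-\pi^2wS(w)I&C(w)I\end{pmatrix}.
\]
This function has order at most $1/2$. Since $\mathsf T(k^2)=-I$ for odd $k$,
\begin{equation}\label{nodes}
\Delta(1)=\Delta(9)=\Delta(25).
\end{equation}
Put $\varepsilon=1/(200N^2)$. In Steps 1 and 2 we assume, for a contradiction, that $\Delta$ has zeros $w_j$ and that all of them satisfy $\re w_j\ge5-\varepsilon$. Set
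\[
\zeta_j=\frac1{w_j-1},\qquad \eta_j=\re\zeta_j-(4-\varepsilon)|\zeta_j|^2,\qquad Z=\sum_j|\zeta_j|^2>0.
\]
Then $|\zeta_j|\le\frac13$ and $\eta_j=|\zeta_j|^2(\re w_j-5+\varepsilon)\ge0$.

\textbf{Step 1:} Count the zeros. The function $s^{2N}\Delta(-s^2/\pi^2)$ has the form in Lemma~\ref{lem:PS} with $J=2N$ and $d=4N$. Each zero with $|w_j|\le t^2$ gives two of its zeros in the strip $|\im s|\le\pi t$. Hence the number of such $w_j$ is at most $2Nt+\frac{25}2N^2$. Since $|w_j|>4$, we have $|\zeta_j|\le4/(3|w_j|)$, and
\begin{equation}\label{Z}
Z\le\frac{16}9\int_2^\infty\frac4{t^5}\Bigl(2Nt+\frac{25}2N^2\Bigr)dt=\frac{16}{27}N+\frac{25}{18}N^2<2N^2.
\end{equation}

\textbf{Step 2:} Use the identities \eqref{nodes}. By \eqref{had},
\[
\sum_j\log|1-8\zeta_j|^2=0,\qquad \sum_j\log|1-24\zeta_j|^2=0.
\]
We have $|1-8\zeta_j|^2=1-16\eta_j+16\varepsilon|\zeta_j|^2$. The first identity, the inequality $\log t\le t-1$ and \eqref{Z} therefore give
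\[
\sum_j\eta_j\le\varepsilon Z<\frac1{100}.
\]
Next,
\[
|1-24\zeta_j|^2=1-48\eta_j+(384+48\varepsilon)|\zeta_j|^2\ge(1-48\eta_j)(1+9|\zeta_j|^2).
\]
Use $\log(1-t)\ge-2t$ on $[0,\frac12]$ and $\log(1+t)\ge t/2$ on $[0,1]$. The second identity yields
\[
0\ge-96\sum_j\eta_j+\tfrac92Z\ge\bigl(\tfrac92-96\varepsilon\bigr)Z>0.
\]
This contradiction proves the first assertion.

\textbf{Step 3:} Pass to decay rates. Let a protocol achieve the rate $\sigma$, and write its boundary conditions as in \eqref{eig}. For an eigenpair $(w,\varphi)$, the real and imaginary parts of $e^{-(\lambda+\alpha\pi^2w)t}\varphi$ are regular solutions. Thus
\begin{equation}\label{rate}
\sigma\le\lambda+\alpha\pi^2\re w.
\end{equation}
It remains to show that an eigenvalue exists. If none does, $\Delta$ is a nonzero constant by \eqref{had}. Take a regular solution with $0\ne\tilde u_0\in C_c^\infty(0,1)^N$, and let $v(\nu)$ be its Laplace transform. For $\re\nu>-\sigma$ we have $\|v(\nu)\|\le M/(\re\nu+\sigma)$, and $(\nu-\mathcal A)v(\nu)=\tilde u_0$ because $\mathcal A$ is closed.

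Since $\Delta$ is constant, variation of constants and Cramer's rule show that the solution of this boundary value problem is an entire function of $\nu$ of order at most $1/2$. It is bounded for $\re\nu\ge1-\sigma$. By the Phragm\'en--Lindel\"of principle it is also bounded in the complementary half-plane. Hence it is constant, and it tends to zero as $\nu\to+\infty$. This forces $\tilde u_0=0$, a contradiction.
\end{proof}

\subsection{Construction of a Zero-Free Characteristic Function}

Let $\gamma(w)=(1,C(w),S(w))$ and
\[
X_\omega=\{[\gamma(w)]:\re w\le\omega\}\cup\{[0:1:0]\}\subset\PP^2.
\]
As $w\to\infty$ with $\re w\le\omega$, we have $|C(w)|\to\infty$, and so $[\gamma(w)]\to[0:1:0]$ by \eqref{CS}. Thus $X_\omega$ is compact. In view of \eqref{char}, the main task is the following.

\begin{proposition}\label{prop:poly}
For each $\omega<5$ and all sufficiently large $N$, there is a real ternary form of degree $N$ with no zero on $X_\omega$.
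\end{proposition}

In this subsection, $|\xi|$ is the Euclidean norm of $\xi=(\xi_0,\xi_1,\xi_2)$, and subsets of $\PP^2$ are identified with cones in $\C^3\setminus\{0\}$. Put
\[
\Gamma=\{[\gamma(w)]:w\in\C\}\cup\{\xi_2=0\},\qquad
o_j=[1:(-1)^j:0]\quad(j=1,2),\qquad
\vartheta(\xi)=\frac{\xi_0^2-\xi_1^2}{\pi^2\xi_2^2}.
\]
By \eqref{CS}, $[\gamma(w)]$ accumulates only on the line $\xi_2=0$ as $w\to\infty$, so $\Gamma$ is compact. The curve passes through $o_1$ at all odd squares and through $o_2$ at all positive even squares. The map $\vartheta$ is holomorphic from $\PP^2\setminus\{o_1,o_2\}$ to the Riemann sphere. A point of $\Gamma^*=\Gamma\setminus\{o_1,o_2\}$ either has $\vartheta=\infty$, or equals $[\gamma(\vartheta)]$ with $S(\vartheta)\ne0$.

On $\{\xi_2\ne0\}$, the set $\Gamma$ is the common zero set of
\[
F^{(1)}=\xi_1-\xi_0C(\vartheta),\qquad F^{(2)}=\xi_2-\xi_0S(\vartheta).
\]
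Define $F_k^{(i)}$ by replacing $C$ and $S$ with their Taylor polynomials of degree $k$ at $0$. Since $C$ and $S$ are entire,
\begin{equation}\label{taylor}
\bigl(|F^{(i)}-F_k^{(i)}|/|\xi|\bigr)^{1/k}\to0\quad\text{uniformly on compact subsets of }\PP^2\setminus\{\xi_2=0\}.
\end{equation}
The functions $Q_k^{(i)}=\xi_2^{4k}F_k^{(i)}$ are forms of degree $4k+1$. The next lemma uses this truncation in a way that is standard in pluripotential theory.

\begin{lemma}\label{lem:thin}
We have
\begin{equation}\label{tiny}
\max\{|Q_k^{(i)}(\xi)|^{1/k}:\xi\in\Gamma,\ |\xi|=1\}\to0\qquad(k\to\infty).
\end{equation}
Moreover, let $V\subset\PP^2$ be an open neighborhood of $\Gamma$, and let $\varepsilon>0$. There is a continuous psh function $\Theta\ge0$ on $\C^3$ with $\Theta(t\xi)=|t|^2\Theta(\xi)$ such that $\Theta\le\varepsilon|\xi|^2$ on $\Gamma$ and $\Theta\ge|\xi|^2/\varepsilon$ outside $V$.
\end{lemma}

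\begin{proof}
Let $|\xi|=1$. Then $|\xi_2^{2k}\vartheta^j|\le1$ for $0\le j\le k$, so $|Q_k^{(i)}|\le M|\xi_2|^{2k}$ with $M$ independent of $k$. Use this bound where $|\xi_2|\le\eta$, and use \eqref{taylor} on $\Gamma\cap\{|\xi_2|\ge\eta\}$. Since $\eta>0$ is arbitrary, \eqref{tiny} follows.

By compactness, there is $\eta_0>0$ such that $|\xi_2|\ge\eta_0$ and $\max_i|F^{(i)}|\ge\eta_0$ at unit vectors outside $V$. There, $\Theta_k=\max_i|Q_k^{(i)}|^{2/(4k+1)}$ is at least $\eta_0^2/2$ for large $k$. Take $\Theta=2\Theta_k/(\varepsilon\eta_0^2)$ with $k$ large, and apply \eqref{tiny}.
\end{proof}

The plan is to approximate on $X_\omega$ a high power of an explicit rational function $\tau$. The function $\tau$ is discontinuous on $\Gamma$ at $o_1$ and $o_2$, so it must be cut off along all but one of the branches through each of these points. The condition $\omega<5$ makes the cutoff errors small.

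\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We may assume $\omega>4$. Fix $c$ and $\mu$ with
\begin{equation}\label{c}
4<\omega<c<5,\qquad c-1<\mu<4<9-c.
\end{equation}

\textbf{Step 1:} Separate the branches through $o_1$ and $o_2$. Use the affine coordinates $a=\xi_1/\xi_0$ and $b=\xi_2/\xi_0$, and let
\[
\delta_j=\bigl(|a-(-1)^j|^2+|b|^2\bigr)^{1/2},
\]
with $\delta_j=\infty$ where $\xi_0=0$. For $j=1,2$, choose an open disc $D_j\subset\{0<|w-c|<\mu\}$ centered at $j^2$, on which $S$ is injective and $\re((-1)^jC)>0$. Let $S_j^{-1}$ be the inverse of $S|_{D_j}$.

The only zeros of $S$ in $\{\re w\le\omega\}\cup\{|w-c|\le4\}$ are $1$ and $4$. By compactness, we can fix $r_0\in(0,\frac14)$ such that $\{|b|\le2r_0\}\subset S(D_j)$ and
\begin{equation}\label{split}
\delta_j(\gamma(w))\le r_0,\ \ w\notin D_j\quad\Longrightarrow\quad \re w>\omega\ \text{ and }\ |w-c|>4.
\end{equation}
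Call a point of $\PP^2$ with $0<\delta_j\le r_0$ \emph{principal} if $\vartheta\in D_j$, and \emph{remote} if $|\vartheta-c|>4$ or $\vartheta=\infty$. By \eqref{split}, each point of $\Gamma\cap\{0<\delta_j\le r_0\}$ is of exactly one of these types, and those in $X_\omega$ are principal.

\textbf{Step 2:} Define the functions to be approximated. For an integer $m\ge2$, put
\begin{gather*}
p_m(w)=\prod_{k=1}^m\Bigl(1-\frac w{k^2}\Bigr),\qquad R(w)=\frac{(c-w)^{m+3}}{p_2(w)p_m(w)},\\
G(w)=S(w)^2R(w),\qquad H(w)=(1+C(w))\frac{(c-w)^2}{(1-w)^2}.
\end{gather*}
The functions $G$ and $H$ are entire and real on $\R$. The zeros of $G$ are $c$ and the squares $k^2$, $k\ge3$. The zeros of $H$ are among these. Define
\[
\tau=\xi_2^2R(\vartheta),\qquad \rho=(\xi_0+\xi_1)\frac{(c-\vartheta)^2}{(1-\vartheta)^2},\qquad
\tau_j=\xi_0^2G(S_j^{-1}(b)),\qquad \rho_j=\xi_0H(S_j^{-1}(b)).
\]
The quotient $R(w)/w$ has a finite nonzero limit at infinity, and $\xi_2^2\vartheta$ is a polynomial. Hence $\tau$ and $\rho$ are holomorphic on the open set
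\[
O=\{\xi\in\PP^2\setminus\{o_1,o_2\}:\vartheta\notin\{1,4,\dots,m^2\}\}\supset\Gamma^*.
\]
The functions $\tau_j,\rho_j$ are holomorphic and zero-free on $\{\delta_j<2r_0\}$. They agree with $\tau,\rho$ at the principal points of $\Gamma$. Thus $\tau$ and $\rho$ extend continuously to $X_\omega$, and they have no zero there, including at $[0:1:0]$.

We claim that, for large $m$,
\begin{equation}\label{outer}
|\tau|>8|\tau_j|\quad\text{at remote points of $\Gamma$ with }r_0/2\le\delta_j\le r_0.
\end{equation}
In the proof of this claim, constants do not depend on $m$. On $D_j$ we have $|w|<9$, so $|S/p_2|$ and $|S/p_m|$ are at most $\prod_{k\ge1}(1+9/k^2)$. Hence $|\tau_j|\le M\mu^m|\xi_0|^2$. On the other hand,
\[
\frac{|\tau|}{|\xi_0|^2}=\frac{|1-a^2|}{\pi^2}\cdot\frac{|c-\vartheta|^3}{|\vartheta p_2(\vartheta)|}\cdot\prod_{k=1}^m\frac{|c-\vartheta|}{|1-\vartheta/k^2|},
\]
with the limiting values used if $\vartheta=\infty$. The first factor is bounded below at the points in \eqref{outer}. Indeed, either $|a-(-1)^j|\ge r_0/4$, or $|b|\ge r_0/4$ and the factor equals $|b^2\vartheta|$ with $|\vartheta|>4$ by \eqref{split}. At remote points with $\vartheta$ finite, $|\vartheta|\le\frac94|c-\vartheta|$, and therefore
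\[
\frac{|1-\vartheta/k^2|}{|c-\vartheta|}\le\frac14\Bigl(1+\frac9{k^2}\Bigr).
\]
So the second factor is bounded below, and the third is at least $4^m/M$. Since $\mu<4$, the claim follows. Fix such an $m$.

We also have
\begin{equation}\label{inner}
|\tau|/|\xi|^2\to0\quad\text{as $\xi\to o_j$ through remote points of }\Gamma.
\end{equation}
To see this, pass to a subsequence along which $\vartheta$ converges on the Riemann sphere. A finite limit must be a square $k^2$ with $k\ge3$, and then $\tau/\xi_0^2=G(\vartheta)\to0$. If the limit is $\infty$, then $\tau/\xi_0^2=\pi^{-2}(1-a^2)R(\vartheta)/\vartheta\to0$. In particular, $|\tau|/|\xi|^2$ is bounded on $\Gamma^*$.

\textbf{Step 3:} Construct a pseudoconvex domain. For $0<\kappa<1$, the function
\[
\Lambda=|\tau|^{1-\kappa}\bigl(|\xi_0^2-\xi_1^2|+|\xi_2|^2\bigr)^\kappa
\]
is continuous and psh on $O$, because its logarithm is psh. Recall that $\tau$ has no zero on the compact sets $X_\omega$ and $\Gamma\cap\{r_0/2\le\delta_j\le r_0\}$. We can therefore fix $\kappa$ so small that
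\[
\Lambda\le\tfrac32|\tau|\ \text{ on }X_\omega\setminus\{o_1,o_2\},\qquad
\Lambda>\tfrac34|\tau|\ \text{ on }\Gamma\cap\{r_0/2\le\delta_j\le r_0\}.
\]
Moreover, $\Lambda/|\xi|^2\to0$ as $\xi\to o_j$ in $\Gamma^*$. Together with \eqref{outer} and \eqref{inner}, this gives $r_1\in(0,r_0/4)$ such that the following hold on $\Gamma\cap\{r_1\le\delta_j\le r_0\}$, for $j=1,2$:
\begin{enumerate}
\item[(a)] each point is principal or remote;
\item[(b)] $\Lambda<\frac12|\tau_j|$ where $\delta_j=r_1$, and $\Lambda>\frac12|\tau_j|$ where $\delta_j=r_0$;
\item[(c)] at remote points, $\Lambda>6|\tau_j|$ if $\delta_j\ge r_0/2$, and $|\tau|<\frac18|\tau_j|$ if $\delta_j\le2r_1$.
\end{enumerate}
By compactness, $\Gamma$ has an open neighborhood $W$ in $\PP^2$ such that $\overline W\cap\{\delta_1\ge r_1,\ \delta_2\ge r_1\}\subset O$ and (a)--(c) hold on $\overline W\cap\{r_1\le\delta_j\le r_0\}$. On $W$, define
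\[
\Psi_0=\begin{cases}
\frac12|\tau_j|&\text{where }\delta_j\le r_1,\\
\max\{\Lambda,\frac12|\tau_j|\}&\text{where }r_1\le\delta_j\le r_0,\\
\Lambda&\text{elsewhere}.
\end{cases}
\]
By (b), $\Psi_0$ is continuous and psh. Also, $\Psi_0/|\xi|^2$ is bounded, and $\Psi_0\le\frac32|\tau|$ on $X_\omega$.

Fix a smooth function $\chi$ on $\PP^2$ that is supported in $W$ and equals $1$ on an open neighborhood $V$ of $\Gamma$. Fix $\varepsilon_0\in(0,\frac12)$ with $\varepsilon_0|\xi|^2\le|\tau|$ on $X_\omega$. Let $\varepsilon\in(0,\varepsilon_0)$ be so small that $\Psi_0\le|\xi|^2/\varepsilon$ on $W$; one more smallness condition will be imposed in Step 4. With $\Theta$ from Lemma~\ref{lem:thin}, put
\[
\Psi=\max\{\Psi_0,\Theta,\varepsilon_0|\xi|^2\},
\]
omitting $\Psi_0$ outside $W$. Since $\overline V\subset W$ and $\Theta\ge\Psi_0$ on $W\setminus V$, the function $\Psi$ is continuous and psh on $\C^3$. It satisfies $\Psi(t\xi)=|t|^2\Psi(\xi)$. Hence $\Omega=\{\Psi<2\}$ is a pseudoconvex domain, and
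\begin{equation}\label{size}
|\xi|^2<2/\varepsilon_0\ \text{ on }\Omega,\qquad |\xi|^2<2\varepsilon\ \text{ on }\Omega\setminus V.
\end{equation}
The compact set $\Sigma=\{\Psi\le\frac32\}\subset\Omega$ contains
\[
Y=\{\xi\in X_\omega:|\tau(\xi)|=1\}.
\]

\textbf{Step 4:} Glue the powers. Write $N=2n+\iota$ with $\iota\in\{0,1\}$ and $n\ge8$. Put $h_0=\tau^n\rho^\iota$ and $h_j=\tau_j^n\rho_j^\iota$. Fix smooth functions $\chi_j,\chi_j'$ on $\PP^2$, independent of $n$ and $\varepsilon$, as follows. The function $\chi_j$ equals $1$ on $\{\delta_j\le r_0/2\}$ and is supported in $\{\delta_j<r_0\}$. The function $\chi_j'$ vanishes near $\{\delta_j\le r_1\}$ and equals $1$ on $\{\delta_j\ge2r_1\}$. On $W$, define the smooth function
\[
h=\begin{cases}
h_j&\text{where }\delta_j\le r_1,\\
\chi_jh_j+(1-\chi_j)h_0&\text{at principal points with }r_1\le\delta_j\le r_0,\\
\chi_jh_j+\chi_j'h_0&\text{at remote points with }r_1\le\delta_j\le r_0,\\
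h_0&\text{elsewhere}.
\end{cases}
\]
Extend $g=\chi h$ by zero. Then $g(t\xi)=t^Ng(\xi)$ for $t\in\C$, and $g=\tau^n\rho^\iota$ on $X_\omega$.

We estimate $\db g=h\,\db\chi+\chi\,\db h$ on $\Omega$. In this step, $M$ is independent of both $n$ and $\varepsilon$; this is possible by the first bound in \eqref{size}. As functions on $\C^3\setminus\{0\}$, the cutoffs have derivatives of size $O(1/|\xi|)$. There are three contributions.

First, $\db\chi$ vanishes on $V$. By \eqref{size},
\begin{equation}\label{E1}
|h\,\db\chi|\le M^n(2\varepsilon)^{(n-3)/2}\quad\text{on }\Omega.
\end{equation}

Second, at remote points with $\delta_j\ge r_1$ we have $\db h=h_j\,\db\chi_j+h_0\,\db\chi_j'$. By (c), $6|\tau_j|<\Lambda\le\Psi<2$ where $\db\chi_j\ne0$, and $4|\tau|<\frac12|\tau_j|\le\Psi<2$ where $\db\chi_j'\ne0$. One factor $\tau_j$ or $\tau$ absorbs the factor $1/|\xi|$. Hence
\begin{equation}\label{E2}
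|\chi\,\db h|\le M2^{-n}\quad\text{at these points of }\Omega.
\end{equation}

Third, at principal points with $\delta_j\ge r_1$ we have $\db h=(h_j-h_0)\,\db\chi_j$. This term need not be small, but it is divisible by $F:=F^{(2)}=\xi_0(b-S(\vartheta))$. Indeed, on the open set $\{0<\delta_j<2r_0,\ \vartheta\in D_j\setminus\{j^2\}\}$ we have $ab\ne0$, so $(\vartheta,b)$ are local coordinates and $F/\xi_0$ has nonzero differential. If $F=0$ there, then $b=S(\vartheta)$ and $a^2=C(\vartheta)^2$. Both $(-1)^ja$ and $(-1)^jC(\vartheta)$ have positive real part, so $a=C(\vartheta)$, and thus $h_j=h_0$.

Consequently $(h_j-h_0)/F$ is holomorphic on this open set. The principal points of $\overline W\cap\{r_1\le\delta_j\le r_0\}$ form a compact subset of it. Cauchy's estimates on a slightly larger compact set bound the quotient at these points by $M^n|\xi|^{N-1}$. Put $k=\lfloor n/4\rfloor$ and $Q=Q_k^{(2)}$. Define
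\[
\beta=\chi\,\frac{h_j-h_0}{\xi_2^{4k}F}\,\db\chi_j
\]
at these principal points, for $j=1,2$, and put $\beta=0$ elsewhere. The form $\beta$ is smooth away from the origin. Since $N-4k\ge n$, homogeneity shows that $g$ and $\beta$ are $C^1$ on $\C^3$. The form $\db\beta$ contains the factor $\db\chi$, so it vanishes on $V$. By \eqref{size},
\begin{equation}\label{beta}
|Q|\le M^n,\qquad|\beta|\le M^n,\qquad|\db\beta|\le M^n(2\varepsilon)^{(n-3)/2}\quad\text{on }\Omega.
\end{equation}
The third contribution to $\db g$ is
\[
\xi_2^{4k}F\beta=Q\beta+(F-F_k^{(2)})\xi_2^{4k}\beta.
\]
By \eqref{taylor}, the last term tends to zero uniformly on $\Omega$ as $n\to\infty$.

Now fix $\varepsilon$ so small that $M^2\sqrt{2\varepsilon}<1$, where $M\ge1$ is a common constant for \eqref{E1} and \eqref{beta}. Collecting the three contributions gives
\begin{equation}\label{decomp}
\db g=Q\beta+E,\qquad \sup_\Omega|E|\to0,\qquad \sup_\Omega|Q|\cdot\sup_\Omega|\db\beta|\to0\qquad(n\to\infty).
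\end{equation}

\textbf{Step 5:} Correct $g$ to a polynomial. Choose a smoothly bounded strictly pseudoconvex domain $\Omega'$ with $\Sigma\subset\Omega'\Subset\Omega$. It does not depend on $n$. By Lemma~\ref{lem:dbar}, solve successively
\[
\db\beta_1=\db\beta,\qquad \db v_1=\beta-\beta_1,\qquad \db v_2=E+Q\beta_1.
\]
Each right-hand side is continuous and $\db$-closed; the last one equals $\db(g-Qv_1)$. By \eqref{beta} and \eqref{decomp}, $\sup|v_1|$ grows at most exponentially in $n$, and $\sup|v_2|\to0$. The function
\[
\Phi=g-Qv_1-v_2
\]
is holomorphic on $\Omega'$. Since $Y$ is a bounded subset of the cone $\Gamma$, \eqref{tiny} shows that $\sup_Y|Q|$ decays faster than every exponential in $n$. Hence $\sup_Y|\Phi-g|\to0$.

Let $P$ be the homogeneous term of degree $N$ in the Taylor series of $\Phi$ at $0$. For $\xi\in Y$, the disc $\{t\xi:|t|\le1\}$ lies in $\Sigma$ and its boundary lies in $Y$. Therefore
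\[
P(\xi)-g(\xi)=\frac1{2\pi}\int_0^{2\pi}(\Phi-g)(e^{is}\xi)\,e^{-iNs}\,ds\to0
\]
uniformly on $Y$. The set $Y$ is invariant under conjugation, and $g(\bar\xi)=\overline{g(\xi)}$ on $Y$. So the convergence persists when the coefficients of $P$ are replaced by their real parts. Finally, $|g|=|\rho|^\iota$ on $Y$, which is bounded below by a positive constant independent of $n$. For large $N$, the resulting real form has no zero on $Y$, and hence none on $X_\omega$.
\end{proof}

\subsection{Realization of the Gains and ISS Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\omega<5$ and $\sigma'$ with $\sigma<\sigma'<\lambda+\alpha\pi^2\omega$.

\textbf{Step 1:} Find the gains. Let $N$ be large and odd, and take $P$ from Proposition~\ref{prop:poly}. Having no zero on the compact set $X_\omega$ is an open condition, and forms with nonzero discriminant are dense among real forms. We may thus assume that the complex curve $P=0$ is smooth. Let $g$ be its genus and $\mathfrak k$ a canonical divisor. Since $N$ is odd, the curve has infinitely many real points.

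Start with the divisor $\mathfrak d=-p_0$, where $p_0$ is a real point. Then $\dim H^0(\mathfrak d)=0$, and $\dim H^0(\mathfrak k-\mathfrak d)=g$ by the Riemann--Roch theorem. As long as the latter dimension is positive, add to $\mathfrak d$ a real point that is not a base point of $|\mathfrak k-\mathfrak d|$. This lowers that dimension by one and, by Riemann--Roch, keeps $H^0(\mathfrak d)=0$. After $g$ steps, $\mathfrak d$ is a real divisor of degree $g-1$ with no nonzero section.

Lemma~\ref{lem:det} now gives $P=\det(\xi_0M_0+\xi_1M_1+\xi_2M_2)$ with real matrices. We have $\det M_1=P(0,1,0)\ne0$. Set
\[
K_0=-M_1^{-1}M_0,\qquad K_1=lI-M_1^{-1}M_2.
\]
Then $\Delta_0(w)=P(\gamma(w))/\det M_1$ has no zero with $\re w\le\omega$. A large even $N$ is the sum of two large odd numbers, and block-diagonal gains give the same conclusion.

By Proposition~\ref{prop:wp}, the spectral bound of $\mathcal A$ is less than $-\sigma'$. Since $\mathcal A$ is sectorial, $\|e^{t\mathcal A}\|\le Me^{-\sigma't}$ \cite[Chapter 2]{Lunardi}. Thus the protocol achieves the rate $\sigma$.

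\textbf{Step 2:} Estimate the effect of the disturbances. Let $\mathcal D(s)=\|f(\cdot,s)\|+|d(s)|+|d_1(s)|$. The functions $\theta_i(t)=\max\{0,1-|t-i|\}$, $i=0,1,\dots$, form a partition of unity on $[0,\infty)$. Write $\tilde u=\sum_iv_i$, where $v_i$ solves \eqref{err} with inputs $\theta_if,\theta_id,\theta_id_1$. Its initial value is $\tilde u_0$ for $i=0$ and zero otherwise. These data are compatible.

For $i\ge1$, the function $v_i$ vanishes until time $i-1$. Proposition~\ref{prop:wp}(i) bounds it up to time $i+1$, and afterwards it evolves by the semigroup. Hence, for $t\ge i-1$,
\[
\|v_i(\cdot,t)\|\le Me^{-\sigma'(t-i)}\max\{\mathcal D(s):|s-i|\le1,\ 0\le s\le t\}.
\]
The same bound holds for $i=0$ with the additional term $Me^{-\sigma't}\|\tilde u_0\|$. The displayed right-hand side is at most
\[
Me^{-(\sigma'-\sigma)(t-i)}\max_{0\le s\le t}e^{-\sigma(t-s)}\mathcal D(s).
\]
Summing over $i\le t+1$ gives \eqref{ISS}.
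\end{proof}

\subsection{Upper Bounds for Restricted Protocols}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
By \eqref{rate}, it suffices to locate a zero of $\Delta_0$ in each case. Zeros exist by \eqref{had}, since $\Delta_0(w)/C(w)^N\to1$ as $w\to-\infty$.

If $K_0=0$, then $|\Delta_0(1)|=|\Delta_0(4)|=|\Delta_0(9)|=1$. Suppose that all zeros satisfy $\re w_j\ge\frac52$. Every factor in \eqref{had} then has modulus at most one at $w=4$, so all zeros lie on the line $\re w=\frac52$. But then every factor has modulus greater than one at $w=9$, a contradiction.

If the graph is acyclic, relabeling the agents makes $K_0$ and $B$ lower triangular. Thus $\Delta_0$ has a factor $\Delta_1=C-k-bS$ with $k,b\in\R$. Suppose that $\Delta_1$ has no zero with $\re w<\frac52$. Since $\Delta_1(w)\to+\infty$ as $w\to-\infty$, we have $\Delta_1(1)>0$. Hence $\Delta_1(4)=\Delta_1(1)+2>|\Delta_1(1)|$, whereas \eqref{had} gives $|\Delta_1(4)|\le|\Delta_1(1)|$. This is again a contradiction.

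For the protocol of \cite{BZZZ}, $B$ has the eigenvalue $b=(k_1\cdots k_N)^{1/N}-l<0$. The factor $C-bS$ of $\Delta_0$ is positive at $w=\frac14$ and negative at $w=1$, so it has a zero in $(\frac14,1)$.
\end{proof}

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab} evaluates the bounds for $\alpha=1$ and $\lambda=5$, the values used in the simulations of \cite{BZZZ}. The entries come from the formulas above. We report no simulation, because Theorem~\ref{thm:lower} does not provide explicit gains.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Protocols & Decay rates\\
\hline
Cycle of \cite{BZZZ}, as proved there & every $\sigma<5$ is achieved\\
Cycle of \cite{BZZZ}, any $k_i\in(0,l)$ & $\sigma<5+\pi^2\approx14.87$ is necessary\\
Flux-free, with $K_0=0$ or an acyclic graph & $\sigma<5+\frac52\pi^2\approx29.67$ is necessary\\
All static protocols, any $N$ & $\sigma<5+5\pi^2\approx54.35$ is necessary\\
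Flux-free, unrestricted graph, $N\ge N_0(\sigma)$ & every $\sigma<5+5\pi^2$ is achievable\\
\hline
\end{tabular}
\caption{Decay rates of the tracking error system for $\alpha=1$ and $\lambda=5$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

For the identical agents \eqref{plant}, the supremum of the tracking rates over all static linear protocols, graphs and network sizes is $\lambda+5\alpha\pi^2$. Networks of a fixed size stay a positive distance below it. Large networks approach it without flux measurements in the coupling, and with ISS in the max-norm when the rate is positive. Two questions remain open. The first is the order of $\lambda+5\alpha\pi^2-\sigma_N$, for which we have only the lower bound $\alpha\pi^2/(200N^2)$. The second is whether the limit can be approached on a sparse graph, such as the directed cycle of \cite{BZZZ}, when both inputs are coupled.

\end{document}
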